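\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{Detecting Irrelevant Features of Convex Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the covariance of the positive examples certifies that features can be dropped from a convex concept under the Gaussian distribution. Let $K\subseteq\R^n$ be a convex set of Gaussian measure $p$, and suppose that conditioning on $K$ lowers the total variance on a subspace $V$ by at most $\eps/p$. We prove that $K$ is $O(\eps^{1/3}\log(1/\eps))$-close to a convex set that ignores $V$. The bound does not depend on $n$, on $\dim V$, or on the number of facets of $K$, and it is optimal up to the logarithm. The case of a symmetric set and a single direction resolves a conjecture of De, Nadimpalli and Servedio.

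As a consequence, the relevance of a feature to an arbitrary convex concept can be tested from a number of random examples that is independent of the dimension. We also obtain a guarantee for learning convex concepts by principal component analysis in terms of the discarded eigenvalues. The main tool is a new property of Brownian motion: an adapted drift of small energy is unlikely to move the endpoint across the boundary of any convex set.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A learner in high dimensions usually begins by discarding features that appear not to matter~\cite{BL97}. The cheapest methods examine one feature at a time and drop it if its low-order statistics are unrelated to the label~\cite{FL08}. In general this is unsound. For Gaussian inputs, the label $\mathrm{sign}(x_1x_2)$ is independent of $x_1$, yet it cannot be predicted without $x_1$.

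Convex concepts behave better. Conditioning a Gaussian on a convex set never increases the variance in any direction. Vempala~\cite{Vem10} built on this to learn convex concepts that depend on few directions: principal component analysis (PCA) of the positive examples reveals those directions. But samples only show that a variance is \emph{close} to $1$, and a concept may depend weakly on every direction. This leads to the following question.
\begin{quote}
\emph{If the positive examples of a convex concept have variance close to $1$ along a direction, must the concept be close to one that ignores this direction, with a bound that is independent of the dimension?}
\end{quote}
De, Nadimpalli and Servedio conjectured a positive answer for symmetric convex sets, with any rate tending to zero~\cite[Conjecture 2]{DNS22}. The conjecture is listed as open in the December 2026 version of their paper.

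\paragraph{Overview of Our Results.}
We answer the question for all convex sets and for subspaces of any dimension, and we determine the rate up to one logarithmic factor. We derive a relevance tester and a guarantee for PCA. On the way we prove a dimension-free stability theorem for the Gaussian Brunn--Minkowski inequality for convex sets.

\subsection{The Model}

Let $\gamma$ be the standard Gaussian measure, in a dimension given by the context. We identify a set $K\subseteq\R^n$ with its indicator function. A random example is a pair $(x,K(x))$ with $x\sim\gamma$. Two sets are $\eta$-\emph{close} if their symmetric difference has measure at most $\eta$. A set \emph{ignores} a subspace $V$ if it is invariant under translations by $V$. We write $\Pi_V$ for the orthogonal projection onto $V$.

\begin{definition}
Let $K$ be convex with $p=\gamma(K)>0$, and let $\Sigma$ be the covariance of $x\sim\gamma$ conditioned on $x\in K$. The \emph{convex influence} and the \emph{relevance} of a subspace $V$ are
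\[
\Inf_V(K)=p\cdot\tr\big(\Pi_V(I-\Sigma)\big),\qquad \Rel_V(K)=\Pr[K(y+z)\neq K(y'+z)],
\]
where $y,y'\in V$ and $z\in V^\perp$ are independent standard Gaussians.
\end{definition}

For symmetric $K$ and a line $V$, our $\Inf_V(K)$ is $\sqrt2$ times the convex influence of~\cite{DNS22}. Influence depends only on the joint law of the label and $\Pi_Vx$. Relevance measures the error that one must accept after deleting $V$. Indeed, by averaging over $y'$, some convex set of the form $\{y+z: y'+z\in K\}$ is $\Rel_V(K)$-close to $K$, and this set ignores $V$. Conversely, every set that ignores $V$ is at distance at least $\Rel_V(K)/2$ from $K$.

\subsection{Previous Work}

The closest result is due to Diakonikolas, Kane and Stewart~\cite{DKS18}. They consider an intersection of $s$ halfspaces whose Hermite coefficients of degrees one and two along a direction are at most $\delta$. They show that this direction has relevance $O(\delta^{1/11}s^{4/11}\log^{2/11}(s/\delta))$. Their proof shows that log-concavity is strict between dissimilar slices of the set, and it loses the factor in $s$ by selecting a single facet. Variance bounds tailored to low-dimensional concepts appear in~\cite{Vem10,KSV24}.

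De, Nadimpalli and Servedio~\cite{DNS22} introduced convex influences, recorded that a direction of influence exactly zero is irrelevant to a symmetric convex set, and proved a Poincar\'e inequality that covers the case $V=\R^n$ for such sets. They used related ideas to test for convex truncation~\cite{DNS23}. An appendix of~\cite{DNS22} reports a result of Eldan and Mikulincer in Wasserstein distance. The usual conversion of Wasserstein distance into classification error loses a factor that depends on the Gaussian surface area, which can be of order $n^{1/4}$ for convex sets~\cite{Bal93,Naz03}.

It is noted in~\cite{DNS22} that natural approaches to the conjecture lead to open questions about dimension-free stability of the Ehrhard--Borell inequality. The equality cases of that inequality are known~\cite{SvH18}. Stability estimates in $L_1$ for the Pr\'ekopa--Leindler inequality, such as~\cite{BD21}, have constants that depend on the dimension.

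\subsection{Preliminaries}

Logarithms are natural, and all implied constants are absolute. The standard normal density and distribution function are $\varphi$ and $\Phi$. The boundary of a convex set is null, so we may take convex sets to be closed. Throughout, $\theta\in(0,1/2]$ is a free parameter and
\[
\Lambda=\log(2/\theta).
\]

\begin{fact}[\cite{Pre73}]\label{f:prekopa}
If $S\subseteq\R^d\times\R^m$ is convex and $\nu$ is a Gaussian measure on $\R^d$, then $y\mapsto\nu\{x:(x,y)\in S\}$ is log-concave. Marginals of log-concave densities are log-concave.
\end{fact}

Let $W$ be a standard Brownian motion on $[0,1]$ with respect to a filtration $(\mathcal F_t)$. For a convex set $K$ of positive measure and $t<1$, put
\[
P_K(t,x)=\Pr[x+W_1-W_t\in K].
\]
This function is smooth and positive, it solves $\partial_tP_K+\frac12\tr\nabla^2P_K=0$, and it is log-concave in $x$ by Fact~\ref{f:prekopa}. Differentiation gives $\nabla^2\log P_K=(\Sigma_{t,x}-(1-t)I)/(1-t)^2$, where $\Sigma_{t,x}$ is the covariance of $N(x,(1-t)I)$ conditioned on $K$. Hence $\Sigma\preceq I$, and $\nabla\log P_K(t,\cdot)$ is $(1-t)^{-1}$-Lipschitz.

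A \emph{drift} is a progressively measurable process $u_t$. Its \emph{energy} is $\E\int_0^1|u_t|^2dt$.

\begin{fact}[\cite{Fol85,Leh13}]\label{f:entropy}
If $u$ has energy $Q$, then the law of the path $W_t+\int_0^tu_s\,ds$ has relative entropy at most $Q/2$ with respect to the law of $W$. In particular, the two laws have total variation distance at most $\sqrt Q/2$. Also, if the path almost surely ends in a set $C$, then $Q\geq2\log(1/\gamma(C))$.
\end{fact}

\begin{fact}[\cite{Fol85,Leh13}]\label{f:follmer}
Let $b_t=\nabla\log P_K(t,W_t)$. Conditioned on $W_1\in K$, the process $W_t-\int_0^tb_s\,ds$ is an $(\mathcal F_t)$-Brownian motion, and $b$ has energy $2\log(1/\gamma(K))$.
\end{fact}

\begin{fact}\label{f:misc}
\emph{(i)~\cite{Ehr83}} For convex $K$, the function $x\mapsto\Phi^{-1}(\gamma(K-x))$ is concave.

\noindent\emph{(ii)~\cite{Pis86}} For smooth bounded $g$, we have $\E_\gamma|g-\E_\gamma g|\leq\sqrt{\pi/2}\;\E_\gamma|\nabla g|$.

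\noindent\emph{(iii)~\cite{LV07}} A real log-concave random variable with mean $0$ and variance $\sigma^2$ has density at most $1/\sigma$, and it is nonnegative with probability at least $1/e$.
\end{fact}

\subsection{Our Results}

Our main theorem bounds relevance by influence.

\begin{theorem}[Low Influence Implies Low Relevance]\label{t:main}
Let $K\subseteq\R^n$ be convex, let $V$ be a subspace, and suppose that $\Inf_V(K)\leq\eps\leq1/2$. Then
\[
\Rel_V(K)=O\big(\eps^{1/3}\log(1/\eps)\big).
\]
Consequently, $K$ is $O(\eps^{1/3}\log(1/\eps))$-close to a convex set that ignores $V$, which can be taken symmetric if $K$ is symmetric. No bound of the form $o(\eps^{1/3})$ holds, even for symmetric sets in the plane.
\end{theorem}

This proves Conjecture 2 of~\cite{DNS22}. It also improves the bound of~\cite{DKS18} to $O(\delta^{1/3}\log(1/\delta))$, with no dependence on $s$. To see this, note that their hypothesis gives influence at most $\sqrt2\delta+\delta^2/p$, and that relevance is always at most $2p$.

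The first application is a tester whose sample size does not involve $n$.

\begin{theorem}[Testing Relevance from Random Examples]\label{t:test}
There are a constant $c>0$ and an efficient algorithm with the following guarantee. Given a $k$-dimensional subspace $V$, a parameter $\eta\in(0,1/2]$, and $O(k\log^6(1/\eta)/\eta^6)$ random examples of an arbitrary convex set $K$, with probability at least $9/10$ it rejects if $\Rel_V(K)\geq\eta$ and accepts if $\Rel_V(K)\leq c\eta^3/(\sqrt k\log^4(k/\eta))$. It reads only the labels and the projections $\Pi_Vx$.
\end{theorem}

By majority voting, $\poly(1/\eta)\log n$ examples suffice to run this test on all $n$ coordinates. The second application extends the PCA method of~\cite{Vem10} to concepts that may depend on every direction.

\begin{theorem}[Learning with PCA under Spectral Decay]\label{t:pca}
There is a constant $c>0$ such that the following holds for $r\geq1$ and $\eta\in(0,1/2]$. Let $K$ be convex, and let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $p(I-\Sigma)$. If $\sum_{i>r}\lambda_i\leq c\eta^3/\log^3(1/\eta)$, then $K$ can be learned from random examples to error $\eta$, with probability at least $9/10$, in time $\poly(n,1/\eta)\cdot(r+1)^{O(\sqrt r/\eta^4)}$.
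\end{theorem}

Theorem~\ref{t:main} rests on the next two results.

\begin{theorem}[Dimension-Free Brunn--Minkowski Stability]\label{t:bm}
If $A,B$ are convex, $\gamma(A)=\gamma(B)$, and $\gamma(\frac{A+B}2)\leq\gamma(A)+\eps$ with $\eps\leq1/2$, then $A$ and $B$ are $O(\eps^{1/3}\log(1/\eps))$-close.
\end{theorem}

For sets of equal measure, the hypothesis says that Ehrhard's inequality is nearly tight. The intervals $[-3r,-r]$ and $[r,3r]$, with $r\to0$, show that the exponent is optimal.

\begin{theorem}[Stability under Adapted Drifts]\label{t:drift}
If $K$ is convex and the drift $u$ has energy at most $Q\leq1/2$, then
\[
\Pr\Big[K(W_1)\neq K\Big(W_1+\int_0^1u_t\,dt\Big)\Big]=O\big(\sqrt Q\,\log^{3/2}(1/Q)\big).
\]
\end{theorem}

Fact~\ref{f:entropy} only says that the two labels have nearly the same distribution. Theorem~\ref{t:drift} says that they are usually equal. Adaptedness is essential: for the centered cube of measure $1/2$, a shift of length $O(1/\sqrt{\log n})$ chosen after seeing $W_1$ changes the label with constant probability.

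\subsection{Our Techniques}

\paragraph{From influence to drifts.}
As in~\cite{DKS18}, we compare slices of $K$. Small influence forces two typical slices $A,B$ to nearly attain equality in $\gamma(\frac{A+B}2)\geq\sqrt{\gamma(A)\gamma(B)}$. The stochastic proof of this inequality~\cite{Bor00,Leh13} then supplies a drift of small energy that turns a path ending in $A$ into a path ending in $B$. Eldan and Mikulincer~\cite{EM20} used couplings of this kind to prove entropic stability estimates. It remains to show that such a drift rarely crosses the boundary of $B$, and this is the new part of the argument.

\paragraph{Testing a drift by exaggerating it.}
Consider first a fixed shift $h$. If the much larger shift $Rh$ leaves a Gaussian point in $K$ with probability at least $\theta/2$, then log-concavity shows that $h$ pushes it out of $K$ with probability at most $\Lambda/R$. We therefore run a \emph{probe}, a copy of the process whose drift is multiplied by $R$. When the probe's chance of ending in $K$ has halved, we freeze the shift accumulated so far, pay $\Lambda/R$ for it, and restart the probe.

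\paragraph{Counting the restarts.}
The probe has nearly the law of the true process. This alone does not stop it from always failing slightly before the true process makes any progress. Convexity does. At a fixed time, the logarithm of the chance of ending in $K$ has a log-concave tail. If this chance has dropped on a constant fraction of the paths, then rare large gains cannot make up the loss, so it must have changed noticeably on half of all paths. Each restart thus makes constant progress with constant probability, and only $O(\Lambda)$ units of progress are available in expectation.

\subsection{Organization}

Section~\ref{s:drift} proves Theorem~\ref{t:drift}, and Section~\ref{s:bm} deduces Theorem~\ref{t:bm}. Section~\ref{s:main} proves Theorem~\ref{t:main}. Section~\ref{s:alg} contains the two algorithms.

\section{Stability of Convex Sets under Adapted Drifts}\label{s:drift}

We prove the following form of Theorem~\ref{t:drift}. The theorem follows by taking $\theta=\sqrt Q\log^{3/2}(1/Q)$ when $Q$ is below a small constant, and it is trivial otherwise.

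\begin{proposition}\label{p:drift}
Let $K$ be convex, let $u$ be a drift of energy $Q$, and put $F_t=\int_0^tu_s\,ds$. Then
\[
\Pr[K(W_1)\neq K(W_1+F_1)]=O(\theta+Q\Lambda^3/\theta).
\]
\end{proposition}

\subsection{Two Consequences of Log-Concavity}

The first lemma treats a fixed shift.

\begin{lemma}\label{l:shift}
Let $K$ be convex, let $X$ be a Gaussian vector, let $h$ be a fixed vector, and let $R\geq1$. Then
\[
\Pr[X\in K,\ X+h\notin K]\leq\frac1R\log\frac1{\Pr[X+Rh\in K]}.
\]
\end{lemma}
\begin{proof}
Let $E_s=\{x: x+s'h\in K\text{ for some }s'\geq s\}$ and $G(s)=\Pr[X\in E_s]$. The set $\{(x,s):x\in E_s\}$ is convex, so $G$ is log-concave. Since $G(0)\leq1$,
\[
G(1)\geq G(0)^{1-1/R}G(R)^{1/R}\geq G(0)\,G(R)^{1/R}.
\]
If $x\in K$ and $x+h\notin K$, then $x\in E_0\setminus E_1$ by convexity. As $E_1\subseteq E_0$, the probability in question is at most
\[
G(0)-G(1)\leq1-G(R)^{1/R}\leq\tfrac1R\log(1/G(R)).
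\]
Finally, $G(R)\geq\Pr[X+Rh\in K]$.
\end{proof}

The second lemma will limit the number of restarts. Write $P=P_K$ and $c_0=1/300$.

\begin{lemma}\label{l:race}
Fix $t_0<t^*<1$, and let $X$ be a Brownian motion started at a point $x_0$ at time $t_0$. Put $M_t=P(t,X_t)/P(t_0,x_0)$, and let $\rho$ be the first time in $[t_0,t^*]$ at which $M_t=1/2$, with $\rho=\infty$ if there is none. There is a deterministic $T\leq t^*$ such that
\begin{itemize}
\item[(i)] $\Pr[\rho<T]\leq1/4$, and
\item[(ii)] either $T=t^*$ or $\Pr[\,|\log M_T|\geq c_0]\geq1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T=\sup\{t\leq t^*:\Pr[\rho<t]\leq1/4\}$. Then (i) holds. Suppose that $T<t^*$, so that $\Pr[\rho\leq T]\geq1/4$.

The process $M$ is a bounded positive martingale. Given $\rho\leq T$, Markov's inequality shows that $M_T>3/4$ with probability at most $2/3$. Hence $\Pr[M_T\leq3/4]\geq1/12$. Since $\E M_T=1$,
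\begin{equation}\label{e:gain}
\E(M_T-1)_+=\E(1-M_T)_+\geq1/48.
\end{equation}

Now $\log M_T$ is a concave function of the Gaussian vector $X_T$. By Fact~\ref{f:prekopa}, the tail $S(\lambda)=\Pr[\log M_T\geq\lambda]$ is log-concave. If (ii) fails, then $S(c_0)<S(-c_0)-1/2\leq S(-c_0)/2$. Log-concavity then gives $S(\lambda)\leq2^{-(\lambda-c_0)/(2c_0)}$ for $\lambda\geq c_0$, and this bound is trivial for $\lambda<c_0$. Therefore
\[
\E(M_T-1)_+=\int_0^\infty e^\lambda S(\lambda)\,d\lambda\leq\frac{\sqrt2}{150\log2-1}<\frac1{48},
\]
which contradicts~\eqref{e:gain}.
\end{proof}

\subsection{Dividing Time into Epochs}

In this subsection we assume that $Q\leq1$ and $\gamma(K)>\theta$. Fix a horizon $t^*<1$ and put
\[
R=\Lambda^2/\theta,\qquad Z_t=W_t+F_t,\qquad \ell_t=\log P(t,Z_t).
\]
Let $\sigma$ be the smaller of $t^*$ and the first time at which $P(t,Z_t)=\theta$.

We define stopping times $0=\tau_0<\tau_1<\cdots$. If $\tau_j<\sigma$, then epoch $j$ begins at $\tau_j$, and its probe is
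\[
Y_t=W_t+F_{\tau_j}+R\,(F_t-F_{\tau_j}),\qquad t\geq\tau_j.
\]
Thus $Y_{\tau_j}=Z_{\tau_j}$. The epoch ends at the first time $t=\tau_{j+1}$ at which one of the following holds:
\begin{itemize}
\item[(a)] $P(t,Y_t)=\frac12P(\tau_j,Z_{\tau_j})$;
\item[(b)] $|\ell_t-\ell_{\tau_j}|=c_0$;
\item[(c)] $\int_{\tau_j}^t|u_s|^2ds=1/(64R^2)$;
\item[(d)] $t=\sigma$.
\end{itemize}
The epoch is \emph{productive} if (b), (c) or (d) holds at its end. Let $J$ be the number of epochs.

\begin{lemma}\label{l:productive}
On the event $\tau_j<\sigma$, epoch $j$ is productive with probability at least $1/8$ given $\mathcal F_{\tau_j}$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_{\tau_j}$. Define $\tilde Y$ and $\tilde Z$ on $[\tau_j,t^*]$ like $Y$ and $Z$, but switch the drift off as soon as (c) holds. Both start at $Z_{\tau_j}$, and their drifts have energy at most $1/64$. By Fact~\ref{f:entropy}, each is within total variation distance $1/16$ of a Brownian motion started there.

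Take $T$ from Lemma~\ref{l:race} with $(t_0,x_0)=(\tau_j,Z_{\tau_j})$. With probability at least
\[
1-\big(\tfrac14+\tfrac1{16}\big)-\big(\tfrac12+\tfrac1{16}\big)=\tfrac18,
\]
the process $\tilde Y$ does not meet condition (a) before time $T$, and either $T=t^*$ or $|\log P(T,\tilde Z_T)-\ell_{\tau_j}|\geq c_0$.

Suppose that this event occurs. Up to time $\tau_{j+1}$ we have $Y=\tilde Y$ and $Z=\tilde Z$. If $\tau_{j+1}<T$, then (a) does not hold at $\tau_{j+1}$, so the epoch is productive. If $\tau_{j+1}\geq T$, then (d) or (b) is met by time $T$, and hence holds at $\tau_{j+1}$.
\end{proof}

\begin{lemma}\label{l:count}
We have $\E J=O(\Lambda+R^2Q)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:productive}, $\E J$ is at most $8$ times the expected number of productive epochs. At most one epoch ends with (d), and in expectation at most $64R^2Q$ end with (c).

For (b), let $b_t=\nabla\log P(t,Z_t)$ and $N_t=\int_0^tb_s\cdot dW_s$. It\^o's formula gives
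\begin{equation}\label{e:ito}
d\ell_t=dN_t+\big(b_t\cdot u_t-\tfrac12|b_t|^2\big)dt.
\end{equation}
We have $b\cdot u\leq\frac14|b|^2+|u|^2$, and $\log\theta\leq\ell_t\leq0$ for $t\leq\sigma$. Localizing $N$, taking expectations, and using monotone convergence, we obtain
\[
\E\int_0^\sigma|b_t|^2dt\leq4\big(\log(1/\theta)+Q\big)=O(\Lambda).
\]
By~\eqref{e:ito}, an epoch that ends with (b) satisfies
\[
|N_{\tau_{j+1}}-N_{\tau_j}|\geq\frac{c_0}2\qquad\text{or}\qquad\int_{\tau_j}^{\tau_{j+1}}(|b_t|^2+|u_t|^2)\,dt\geq\frac{c_0}2.
\]
By the It\^o isometry, the expected number of such epochs is at most
\[
\frac4{c_0^2}\,\E\int_0^\sigma|b_t|^2dt+\frac2{c_0}\,\E\int_0^\sigma(|b_t|^2+|u_t|^2)\,dt=O(\Lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:drift}}

We may assume that $Q\leq1$. We may also assume that $K$ is closed, since $W_1+F_1$ has a density by Fact~\ref{f:entropy}. We first show that
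\begin{equation}\label{e:exit}
\Pr[W_1\in K,\ W_1+F_1\notin K]=O(\theta+Q\Lambda^3/\theta).
\end{equation}
This is clear if $\gamma(K)\leq\theta$. Otherwise, fix $t^*<1$ and form the epochs. By Lemma~\ref{l:count}, $J$ is almost surely finite, so $\tau_J=\sigma$.

Let $X_j=W_1+F_{\tau_j}$. If $W_1\in K$ and $W_1+F_{t^*}\notin K$, then one of two events occurs. The first is that $\sigma<t^*$ and $X_J\in K$. Given $\mathcal F_\sigma$, the point $X_J$ lies in $K$ with probability $P(\sigma,Z_\sigma)$, so this event has probability at most $\theta$.

The second is that $X_j\in K$ and $X_{j+1}\notin K$ for some $j<J$. Fix $j$, and condition on $\mathcal F_{\tau_{j+1}}$ on the event that epoch $j$ exists. Then $X_j$ is Gaussian and $h=X_{j+1}-X_j$ is fixed. By rule (a),
\[
\Pr[X_j+Rh\in K\mid\mathcal F_{\tau_{j+1}}]=P(\tau_{j+1},Y_{\tau_{j+1}})\geq\theta/2.
\]
Lemma~\ref{l:shift} bounds the conditional probability that $X_j\in K$ and $X_{j+1}\notin K$ by $\Lambda/R$. Summing over $j$ gives
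\[
\Pr[W_1\in K,\ W_1+F_{t^*}\notin K]\leq\theta+\frac\Lambda R\,\E J=O\Big(\theta+\frac{\Lambda^2}R+\Lambda RQ\Big)=O(\theta+Q\Lambda^3/\theta).
\]
Let $t^*\to1$. Since $K$ is closed, Fatou's lemma yields~\eqref{e:exit}.

The probability that $W_1\notin K$ and $W_1+F_1\in K$ exceeds the left side of~\eqref{e:exit} by $\Pr[W_1+F_1\in K]-\gamma(K)$. By Fact~\ref{f:entropy}, this difference is at most $\sqrt Q/2\leq\theta+Q/\theta$. \qed

\section{Stability of the Gaussian Brunn--Minkowski Inequality}\label{s:bm}

For convex sets $A,B$ of positive measure, define the deficit
\[
\delta(A,B)=\log\frac{\gamma(\frac{A+B}2)}{\sqrt{\gamma(A)\gamma(B)}}\geq0.
\]
We prove a version of Theorem~\ref{t:bm} that allows unequal measures.

\begin{proposition}\label{p:bm}
For convex sets $A,B$ of positive measure,
\[
\gamma(A\setminus B)=O\big(\theta+\gamma(A)\,\delta(A,B)\,\Lambda^3/\theta^2\big).
\]
\end{proposition}

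Under the hypothesis of Theorem~\ref{t:bm}, we have $\gamma(A)\delta(A,B)\leq\eps$. For small $\eps$, the theorem follows by applying the proposition to both orders of the pair with $\theta=\eps^{1/3}\log(1/\eps)$. It is trivial for larger $\eps$ and for null sets.

\begin{proof}
For $t<1$, let $b_t=\nabla\log P_A(t,W_t)$ and $\beta_t=W_t-\int_0^tb_s\,ds$. Let $X$ solve
\[
X_t=\beta_t+\int_0^tb'_s\,ds,\qquad b'_s=\nabla\log P_B(s,X_s).
\]
The function $\nabla\log P_B(s,\cdot)$ is $(1-s)^{-1}$-Lipschitz. So this equation has a unique solution on $[0,1)$ for every continuous path $\beta$, and the solution is adapted. With $u=b'-b$, we have $X_t=W_t+\int_0^tu_s\,ds$.

Write $\E_A$ for expectation conditioned on $W_1\in A$. Under this conditioning, $\beta$ is a Brownian motion by Fact~\ref{f:follmer}. By the same fact for $B$ and by uniqueness, $X$ then has the law of a Brownian motion conditioned to end in $B$. In particular, $X_1\in B$, and
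\[
\E_A\int_0^1|b_t|^2dt=2\log\frac1{\gamma(A)},\qquad\E_A\int_0^1|b'_t|^2dt=2\log\frac1{\gamma(B)}.
\]
The path $(W+X)/2$ is $\beta$ with the drift $(b+b')/2$ added, and it ends in $(A+B)/2$. By Fact~\ref{f:entropy}, this drift has energy at least $2\log(1/\gamma(\frac{A+B}2))$. The identity $|u|^2=2|b|^2+2|b'|^2-|b+b'|^2$ now gives
\begin{equation}\label{e:energy}
\E_A\int_0^1|u_t|^2dt\leq8\,\delta(A,B).
\end{equation}

Next we remove the conditioning. Let $\sigma$ be the smaller of $1$ and the first time at which $P_A(t,W_t)\leq\theta$. Since $P_A(t,W_t)=\Pr[W_1\in A\mid\mathcal F_t]$, we have $\Pr[W_1\in A,\ \sigma<1]\leq\theta$. For the same reason, and by~\eqref{e:energy},
\[
Q:=\E\int_0^\sigma|u_t|^2dt\leq\frac1\theta\,\E\int_0^1P_A(t,W_t)|u_t|^2dt=\frac{\gamma(A)}\theta\,\E_A\int_0^1|u_t|^2dt\leq\frac{8\gamma(A)\delta(A,B)}\theta.
\]
If $W_1\in A\setminus B$ and $\sigma=1$, then almost surely $W_1+\int_0^\sigma u_t\,dt=X_1\in B$, so the stopped drift changes membership in $B$. Proposition~\ref{p:drift} for the set $B$ gives $\gamma(A\setminus B)\leq\theta+O(\theta+Q\Lambda^3/\theta)$.
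\end{proof}

\section{Irrelevance of Low-Influence Subspaces}\label{s:main}

The upper bound in Theorem~\ref{t:main} comes from the following statement.

\begin{proposition}\label{p:main}
For every convex $K$ of positive measure and every subspace $V$,
\[
\Rel_V(K)=O\big(\theta+\Inf_V(K)\,\Lambda^3/\theta^2\big).
\]
\end{proposition}

\subsection{The Measures of the Slices}

Write points as $(y,z)\in V\times V^\perp$. Let $K_y=\{z:(y,z)\in K\}$ and $g(y)=\gamma(K_y)$. By Fact~\ref{f:prekopa}, $U=-\log g$ is convex.

We may assume that $U$ is finite and smooth with bounded Hessian. To see this, fix $\rho\in(0,1)$ and replace $K$ by
\[
K^\rho=\big\{(y,(w,z)):(\rho y+\sqrt{1-\rho^2}\,w,\ z)\in K\big\}\subseteq V\times(V\times V^\perp).
\]
This set is convex and has the same measure as $K$. Its first factor has influence $\rho^2\,\Inf_V(K)$. As $\rho\to1$, we have $K^\rho(y,w,z)\to K(y,z)$ almost everywhere, so the relevance of that factor tends to $\Rel_V(K)$. The new $g$ is a Gaussian smoothing of the old one, so it is smooth and positive, with $0\preceq\nabla^2U\preceq\rho^2(1-\rho^2)^{-1}I$.

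Let $\mu$ be the law of $y$ given $(y,z)\in K$. It has density $g/p$ with respect to $\gamma$. Let $a$ be its mean, and put
\[
\Delta=\dim V-\E_\mu|y-a|^2,\qquad\eps=p\Delta=\Inf_V(K).
\]
Integration by parts gives
\begin{equation}\label{e:stein}
\E_\mu\nabla U(y)=-a,\qquad\E_\mu[\nabla U(y)\cdot(y-a)]=\Delta.
\end{equation}
Let $D(y)=U(y)-U(a)-\nabla U(a)\cdot(y-a)$. This is a nonnegative convex function with $D(a)=0$, so $D(y)\leq\nabla D(y)\cdot(y-a)$. By~\eqref{e:stein},
\begin{equation}\label{e:bregman}
\E_\mu D\leq\E_\mu[\nabla D(y)\cdot(y-a)]=\Delta.
\end{equation}

We first show that typical pairs of slices have small deficit.

\begin{lemma}\label{l:deficit}
For independent $y,y'\sim\mu$, we have $\E\,\delta(K_y,K_{y'})\leq\Delta$.
\end{lemma}
\begin{proof}
By convexity, $(K_y+K_{y'})/2\subseteq K_{(y+y')/2}$. Since $U-D$ is affine and $D\geq0$,
\[
\delta(K_y,K_{y'})\leq\frac{U(y)+U(y')}2-U\Big(\frac{y+y'}2\Big)\leq\frac{D(y)+D(y')}2.
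\]
Now apply~\eqref{e:bregman}.
\end{proof}

Relevance is defined with $\gamma$ rather than $\mu$. The next two lemmas compare these measures.

\begin{lemma}\label{l:mean}
We have $p|a|=O(\sqrt\eps)$.
\end{lemma}
\begin{proof}
Assume that $a\neq0$. Let $v=a/|a|$ and $f(s)=\gamma(K-sv)=\E[K(x)e^{s\,v\cdot x-s^2/2}]$. Since $\Sigma\preceq I$,
\[
f(0)=p,\qquad f'(0)=p|a|,\qquad f''(0)=p\,(|a|^2+v^T\Sigma v-1)\geq p|a|^2-\eps.
\]
Let $r=\Phi^{-1}(p)$. By Fact~\ref{f:misc}(i), $\Phi^{-1}\circ f$ is concave, which gives $f''(0)\leq-rf'(0)^2/\varphi(r)$. Hence
\[
p|a|^2\Big(1+\frac{r\,\Phi(r)}{\varphi(r)}\Big)\leq\eps.
\]
The factor in parentheses equals $\varphi(r)^{-1}\int_{-\infty}^r\Phi$. It is positive and continuous, it is at least $1$ for $r\geq0$, and it is asymptotic to $r^{-2}$ as $r\to-\infty$. It is therefore $\Omega(\Phi(r))=\Omega(p)$.
\end{proof}

The following proof combines an inscribed ball with isoperimetry, as the lower bounds on total influence in~\cite{DNS22} do.

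\begin{lemma}\label{l:flat}
We have $\E_\gamma|g-p|=O(\sqrt\eps+\eps)$.
\end{lemma}
\begin{proof}
If $\Delta>1/2$, then $\E_\gamma|g-p|\leq2p\leq4\eps$. So assume that $\Delta\leq1/2$. Since $\Sigma\preceq I$, the measure $\mu$ then has variance at least $1/2$ in every direction.

The closed convex set $S=\{D\leq10\Delta\}$ has $\mu(S)\geq0.9$ by~\eqref{e:bregman}. We claim that it contains the ball of radius $1/6$ around $a$. If not, $S$ is disjoint from a halfspace $\{v\cdot(y-a)\geq1/6\}$ with $|v|=1$. By Fact~\ref{f:misc}(iii), this halfspace has $\mu$-measure at least $1/e-\sqrt2/6>0.1$, a contradiction.

For every $y$ and every unit vector $v$, convexity and $D(y)\geq0$ now give
\[
10\Delta\geq D(a+v/6)\geq\nabla D(y)\cdot(a+v/6-y).
\]
Maximizing over $v$ and using~\eqref{e:bregman}, we get $\E_\mu|\nabla D|\leq66\Delta$. By~\eqref{e:stein}, $\nabla U=\nabla D-\E_\mu\nabla D-a$. Thus
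\[
\E_\gamma|\nabla g|=p\,\E_\mu|\nabla U|\leq p|a|+132\,\eps.
\]
Lemma~\ref{l:mean} and Fact~\ref{f:misc}(ii) finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main} and Theorem~\ref{t:main}}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Let $H(y')=\E_{y\sim\gamma}\,\gamma(K_y\setminus K_{y'})$, so that $\Rel_V(K)=2\,\E_\gamma H$. By Lemma~\ref{l:deficit},
\[
\E_{y\sim\gamma,\,y'\sim\mu}\big[g(y)\,\delta(K_y,K_{y'})\big]=p\,\E_{y,y'\sim\mu}\,\delta(K_y,K_{y'})\leq\eps.
\]
Averaging Proposition~\ref{p:bm} over these pairs of slices gives $\E_\mu H=O(\theta+\eps\Lambda^3/\theta^2)$. Since $0\leq H\leq p$, Lemma~\ref{l:flat} gives
\[
\E_\gamma H-\E_\mu H=\E_\gamma[H\cdot(1-g/p)]\leq\E_\gamma|g-p|=O(\sqrt\eps+\eps).
\]
The proposition follows because $\sqrt\eps\leq\theta+\eps/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $\eps$ below a small constant, take $\theta=\eps^{1/3}\log(1/\eps)$ in Proposition~\ref{p:main}. For larger $\eps$ the bound is trivial. By averaging, some convex set $L=V\times K_{y'}$ is $\Rel_V(K)$-close to $K$. If $K=-K$, then so is $-L$, and the symmetric convex set $L\cap(-L)$ is $2\Rel_V(K)$-close to $K$.

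For the lower bound, let $r=\eps^{1/3}$, let $V$ be the first coordinate axis of $\R^2$, and let
\[
K=\{x:|v\cdot x|\leq r\},\qquad v=(r,\sqrt{1-r^2}).
\]
Here $p\leq r$ and $I-\Sigma\preceq vv^T$, so $\Inf_V(K)\leq r^3=\eps$. If $|y|\leq1/2$, $|z|\leq r/2$ and $y'\geq2$, then $(y,z)\in K$ and $(y',z)\notin K$. Hence $\Rel_V(K)=\Omega(r)$, and every set that ignores $V$ is at distance $\Omega(\eps^{1/3})$ from $K$.
\end{proof}

\section{Testing and Learning Convex Concepts}\label{s:alg}

Fix $\eta\in(0,1/2]$. By Theorem~\ref{t:main}, there is $\eps_0=\Theta(\eta^3/\log^3(1/\eta))$, with $\eps_0\leq\eta$, such that for all convex $K$ and all $V$,
\begin{equation}\label{e:eps0}
\Inf_V(K)\leq\eps_0\quad\Longrightarrow\quad\Rel_V(K)\leq\eta/2.
\end{equation}

\subsection{Proof of Theorem~\ref{t:test}}

Let $y=\Pi_Vx$, and define $m=\E[K(x)\,y]$ and $q=\E[K(x)(k-|y|^2)]$. Then $\Inf_V(K)=q+|m|^2/p$. The tester has two steps.
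\begin{enumerate}
\item Compute the empirical averages $\hat m$ and $\hat q$ from $N=O(k/\eps_0^2)$ examples.
\item Reject if and only if $\max(|\hat m|,|\hat q|)>\eps_0/4$.
\end{enumerate}
We have $\E|\hat m-m|^2\leq k/N$ and $\E(\hat q-q)^2\leq2k/N$. So both errors are at most $\eps_0/8$ with probability at least $9/10$. Assume that this happens.

Suppose that $\Rel_V(K)\geq\eta$. Then $p\geq\eta/2$, and $\Inf_V(K)>\eps_0$ by~\eqref{e:eps0}. Hence $q\geq\eps_0/2$ or $|m|^2\geq\eta\eps_0/4\geq\eps_0^2/4$. In both cases the tester rejects.

Suppose that $\Rel_V(K)\leq\zeta:=c\eta^3/(\sqrt k\log^4(k/\eta))$. Then $K$ is $\zeta$-close to a set that ignores $V$, and for such a set $m$ and $q$ vanish. A polynomial $f$ of degree at most two with $\E f^2=1$ satisfies $\Pr[|f|\geq t]\leq2e^{-\Omega(t)}$~\cite{OD14}. So the integral of $|f|$ over a set of measure at most $\zeta$ is $O(\zeta\log(1/\zeta))$. Applying this to $v\cdot y$ for unit vectors $v\in V$, and to $(k-|y|^2)/\sqrt{2k}$, gives
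\[
\max(|m|,|q|)=O(\sqrt k\,\zeta\log(1/\zeta)).
\]
For small enough $c$ this is at most $\eps_0/8$, and the tester accepts. \qed

\subsection{Proof of Theorem~\ref{t:pca}}

We use the following result of Klivans, O'Donnell and Servedio~\cite{KOS08}. Given examples with marginal $N(0,I_r)$ and arbitrary binary labels, one can find, with high probability and in time $(r+1)^{O(\sqrt r/\eta^4)}$, a hypothesis whose error exceeds that of the best convex set by at most $\eta/2$. Let
\[
M=p(I-\Sigma)=\E[K(x)(I-xx^T)]+\frac1p\,\E[K(x)x]\,\E[K(x)x]^T.
\]
The learner has three steps.
\begin{enumerate}
\item Estimate $p$ to within $\eta/4$. If the estimate is at most $\eta/2$, output the empty set.
\item Compute a symmetric matrix $\hat M$ with $\|\hat M-M\|_{\mathrm{op}}\leq\eps_0/(4n)$. Let $S$ be the span of its top $r$ eigenvectors.
\item Run the algorithm of~\cite{KOS08} on fresh examples $(\Pi_Sx,K(x))$.
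\end{enumerate}
If the learner stops in Step 1, its error is $p\leq\eta$. Otherwise $p\geq\eta/4$, and Chebyshev's inequality shows that $\poly(n,1/\eta)$ examples suffice for Step 2. By Weyl's inequality,
\[
\Inf_{S^\perp}(K)=\tr(\Pi_{S^\perp}M)\leq\tr(\Pi_{S^\perp}\hat M)+\frac{\eps_0}4\leq\sum_{i>r}\lambda_i+\frac{\eps_0}2.
\]
For small enough $c$ this is at most $\eps_0$. By~\eqref{e:eps0}, some convex set that depends only on $\Pi_Sx$ is $\eta/2$-close to $K$. Step 3 therefore returns a hypothesis of error at most $\eta$. Each step can be made to fail with probability at most $1/30$. \qed

\begin{thebibliography}{DNS23}

\bibitem[Bal93]{Bal93}
K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete \& Computational Geometry}, 10, 1993.

\bibitem[BD21]{BD21}
K.~J. B\"or\"oczky and A.~De. Stability of the Pr\'ekopa--Leindler inequality for log-concave functions. \emph{Advances in Mathematics}, 386, 2021.

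\bibitem[BL97]{BL97}
A.~Blum and P.~Langley. Selection of relevant features and examples in machine learning. \emph{Artificial Intelligence}, 97, 1997.

\bibitem[Bor00]{Bor00}
C.~Borell. Diffusion equations and geometric inequalities. \emph{Potential Analysis}, 12, 2000.

\bibitem[DKS18]{DKS18}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.

\bibitem[DNS22]{DNS22}
A.~De, S.~Nadimpalli, and R.~A. Servedio. Convex influences. In \emph{ITCS}, 2022. Numbering follows the journal version of December 2026, arXiv:2109.03107.

\bibitem[DNS23]{DNS23}
A.~De, S.~Nadimpalli, and R.~A. Servedio. Testing convex truncation. In \emph{SODA}, 2023.

\bibitem[Ehr83]{Ehr83}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53, 1983.

\bibitem[EM20]{EM20}
R.~Eldan and D.~Mikulincer. Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probability Theory and Related Fields}, 177, 2020.

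\bibitem[FL08]{FL08}
J.~Fan and J.~Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B}, 70, 2008.

\bibitem[F\"ol85]{Fol85}
H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem[KOS08]{KOS08}
A.~Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem[KSV24]{KSV24}
A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Learning intersections of halfspaces with distribution shift: Improved algorithms and SQ lower bounds. In \emph{COLT}, 2024.

\bibitem[Leh13]{Leh13}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013.

\bibitem[LV07]{LV07}
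L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Naz03]{Naz03}
F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2003.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pis86]{Pis86}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}. Springer, 1986.

\bibitem[Pr\'e73]{Pre73}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

\bibitem[SvH18]{SvH18}
Y.~Shenfeld and R.~van Handel. The equality cases of the Ehrhard--Borell inequality. \emph{Advances in Mathematics}, 331, 2018.

\bibitem[Vem10]{Vem10}
S.~Vempala. Learning convex concepts from Gaussian distributions with PCA. In \emph{FOCS}, 2010.

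\end{thebibliography}
\end{document}
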